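# A Characterization of Maximum Likelihood by Robust Latent Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

An analyst who fits a mixture of latent types by maximum likelihood can split her sample into segments that remain valid when their relative sizes change. We prove a converse. Suppose there are finitely many outcomes, at least four, and an estimator is defined for every menu of candidate types. If it never rules out an observed outcome, is unaffected by removing mixtures it did not select, and admits such robust segments, then it is maximum likelihood on every full-support sample. We assume no objective function, continuity, or symmetry. The segments must then follow Bayes' rule, once outcomes with identical posteriors are pooled. The characterization fails with three outcomes. With at least four, we also show that any robust estimator minimizing a smooth, nondegenerate measure of misfit agrees with maximum likelihood to first order at correctly specified interior points, even if it sometimes rules out observed outcomes.

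## 1 Introduction

Economic models separate what the types are from how common they are. A market may gain price-sensitive customers without any change in what it means to be price-sensitive. When types are learned from data, this separation is not guaranteed, because a change in the population's composition may lead the analyst to redraw her segments. Which ways of learning from data keep the segments in place?

Samuelson and Steiner (2025) identify one. Their analyst estimates a mixture by maximum likelihood and allocates observations to types by Bayes' rule. If the resulting subsamples are recombined in new proportions, she keeps her types and revises only their shares. They call this *local robustness* and offer it as a foundation for modeling types as fixed. Their analysis takes the likelihood criterion as given, and so leaves open whether the same foundation is available to analysts who estimate in other ways.

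We show that, together with two elementary requirements, robustness determines the estimator. An estimator here is any rule that maps a sample and a menu of candidate types to a mixture of those types. It is *compatible* if the mixture gives positive probability to each observed outcome. It is *consistent* if shrinking the set of available mixtures does not change the selection, as long as the selection remains available. For a fixed finite set of at least four outcomes, we obtain three results.

1. *Likelihood.* Every compatible, consistent, and robust estimator is maximum likelihood on all full-support samples (Theorem 1).

2. *Bayes' rule.* Every robust decomposition for such an estimator allocates observations to types by Bayes' rule, once outcomes with identical posteriors are pooled (Theorem 2).

3. *Efficiency.* If a robust estimator minimizes a smooth measure of misfit with a nondegenerate Hessian, then that Hessian is proportional to Fisher information. The estimator is thus first-order equivalent to maximum likelihood at correctly specified interior points. Compatibility is not needed here (Theorem 3).

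The first two results derive both stages of the empirical Bayes procedure from requirements that mention neither likelihood nor updating. The analyst is not assumed to maximize anything, to respond continuously to data, or even to select the true distribution when it is available.

The argument rests on the fact that one population can be described by two different lists of types. Robustness makes the estimate linear in the segment shares under each description, and consistency makes the descriptions agree. Together they force the analyst to spread each outcome's excess frequency over the types in proportion to how often each type generates it. This proportionality is the first-order condition for maximum likelihood. The argument needs four outcomes, and with three the theorem is false (Proposition 1).

The requirements are imposed on all menus, including those whose types exclude some outcomes. The conclusion also holds for all menus, including full-support ones such as logit families.

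## 2 Robust Estimation

### 2.1 Estimators

Let $X$ be a finite set of outcomes and $\Delta=\Delta(X)$. Write $\delta_x$ for the point mass at $x$. Products and ratios of vectors are coordinatewise, and $f\cdot p=\sum_x f(x)p(x)$.

A *menu* is a nonempty compact set $P\subseteq\Delta$ of candidate types. Its support is the union of its members' supports. A *problem* is a pair $(q,P)$, where the *sample* $q\in\Delta$ satisfies $\operatorname{supp}q\subseteq\operatorname{supp}P$. An *estimator* $\varphi$ assigns to every problem a *fit* $\varphi(q,P)\in\operatorname{co}P$.

The log-likelihood is $\ell_q(p)=\sum_x q(x)\ln p(x)$. By concavity, a mixture $p\in\operatorname{co}P$ with $\operatorname{supp}q\subseteq\operatorname{supp}p$ maximizes it over $\operatorname{co}P$ if and only if

$$\sum_{x\in\operatorname{supp}q}\frac{q(x)}{p(x)}\,p'(x)\le 1\qquad\text{for all }p'\in P; \tag{1}$$

see Lindsay (1983). All maximizers agree on $\operatorname{supp}q$. Hence a maximizer with the same support as $q$ is the only one. In particular, the maximizer is unique when $q$ has full support.

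### 2.2 Three Requirements

**Definition 1.** *An estimator is* compatible *if $\operatorname{supp}q\subseteq\operatorname{supp}\varphi(q,P)$ in every problem. It is* consistent *if, for all problems $(q,P)$ and $(q,P')$,*

$$\varphi(q,P)\in\operatorname{co}P'\subseteq\operatorname{co}P\quad\Longrightarrow\quad\varphi(q,P')=\varphi(q,P).$$

Compatibility says that the data do not refute the fitted model outright. Consistency is meant in the choice-theoretic sense: it is Nash's (1950) independence of irrelevant alternatives. It holds for any analyst who ranks mixtures by their fit to the sample and breaks ties by a fixed order.

**Definition 2.** *A* robust representation *of a problem $(q,P)$ consists of finitely many types $p_z\in P$, subsamples $q_z\in\Delta$, and positive shares $\lambda_z$, for $z\in Z$, such that $q=\sum_z\lambda_zq_z$ and*

$$\varphi\Big(\sum_z r_zq_z,\;P\Big)=\sum_z r_zp_z\qquad\text{for every }r\in\Delta(Z).$$

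*An estimator is* robust *if every problem with a full-support sample has a robust representation.*

This adapts Definition 2 of Samuelson and Steiner to estimators without an objective function. Their definition concerns every optimal representation, while we ask for only one. The analyst may choose it, and she need not choose it by Bayes' rule.

**Example 1** (Least Squares)**.** A seller offers three products and considers the customer types $p_1=(\tfrac12,\tfrac12,0)$ and $p_2=(\tfrac12,0,\tfrac12)$. She observes $q=(0.6,0.2,0.2)$. Maximum likelihood and least squares both estimate equal shares.

Under maximum likelihood, the segments $(0.6,0.4,0)$ and $(0.6,0,0.4)$ are robust. Under least squares, no segmentation is. At interior solutions, least squares estimates the difference in shares as twice the difference between the frequencies of products 2 and 3. A robust first segment would therefore satisfy $q_1(2)-q_1(3)=\tfrac12$. As this segment is half of the sample, we would need $q(2)\ge\tfrac14$. ▲

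### 2.3 The Characterization

#### 2.3.1 Likelihood

**Theorem 1** (Uniqueness)**.** *Let $|X|\ge4$. Every compatible, consistent, and robust estimator satisfies*

$$\varphi(q,P)=\operatorname*{arg\,max}_{p\in\operatorname{co}P}\ \ell_q(p)$$

*in every problem with a full-support sample. Conversely, maximum likelihood, with ties broken by minimizing the Euclidean norm, has all three properties.*

Robustness of maximum likelihood is due to Samuelson and Steiner. Our contribution is the uniqueness statement, proved in Appendix A. The next example shows where the restriction comes from.

**Example 2** (Two Descriptions of One Market)**.** There are four products, $a,a',b,b'$. Types 1, 2, 3, and 4 choose uniformly from $\{a,b\}$, $\{a',b\}$, $\{a',b'\}$, and $\{a,b'\}$, respectively. Every mixture predicts that $a$ and $a'$ together take half of the market. Suppose they take more.

Suppose a robust representation uses types 1 and 3. By compatibility, each segment buys only its own type's products. Let the first segment buy $a$ with frequency $\tfrac12+\sigma_1$ and the other buy $a'$ with frequency $\tfrac12+\sigma_3$.

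Now mix the two segments equally. By robustness, the fit is uniform. The uniform distribution is also a mixture of types 2 and 4, so by consistency it remains the fit when only those types are available. They have disjoint supports, so the share of type 2 must equal the observed frequency of $\{a',b\}$. That frequency is $\tfrac12+\tfrac12(\sigma_3-\sigma_1)$. Hence $\sigma_1=\sigma_3$: the two segments bear equal shares of the misfit. ▲

The example concerns types with disjoint supports. Most of the proof concerns overlapping types, for which we must exclude rules that load the misfit onto one type before the others.

#### 2.3.2 Bayes' Rule

A representation with fit $p$ determines both a posterior $p(z\mid x)=\lambda_zp_z(x)/p(x)$ and a classification rule $q(z\mid x)=\lambda_zq_z(x)/q(x)$. Definition 2 states no relation between them. Call two outcomes *equivalent* if they induce the same posterior.

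**Theorem 2** (Classification)**.** *Let $|X|\ge4$ and let $\varphi$ be compatible, consistent, and robust. Every robust representation of a problem with a full-support sample satisfies*

$$q(z\mid C)=p(z\mid C)$$

*for each type $z$ and each equivalence class $C$ of outcomes. If distinct outcomes induce distinct posteriors, then $q(z\mid x)=p(z\mid x)$ for all $x$.*

The proof is in Appendix B.1. The pooling reflects the fact that equivalent outcomes carry the same information about the shares of the types in use. Samuelson and Steiner obtain agreement between posteriors and classifications from minimizing Kullback–Leibler divergence. Theorem 2 shows that, up to this pooling, no other classification is robust.

#### 2.3.3 Rankings of Models

Although Theorem 1 concerns mixtures, it also restricts how an optimizing analyst compares arbitrary models.

**Corollary 1.** *Let $|X|\ge4$, let $\varphi$ be compatible, consistent, and robust, and let $q$ have full support. Suppose a transitive relation $\succ_q$ ranks $\varphi(q,P)$ above all other members of $\operatorname{co}P$ in every problem $(q,P)$. Then $\ell_q(p)>\ell_q(p')$ implies $p\succ_qp'$ for all full-support $p,p'$.*

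See Appendix B.2. If such an analyst applies her ranking to any class of full-support models, convex or not, she can select only Kullback–Leibler minimizers. This is the selection principle of misspecified learning (Berk, 1966; Esponda and Pouzo, 2016).

## 3 Relaxing the Assumptions

### 3.1 Three Outcomes

**Proposition 1.** *If $|X|=3$, there is a compatible, consistent, and robust estimator that differs from maximum likelihood on some full-support samples.*

Appendix B.3 constructs one. With two outcomes, the conclusion of Theorem 1 holds again, as noted in Appendix A.4. Three is thus the only exceptional size.

### 3.2 Independence of the Requirements

None of the three requirements can be dropped from Theorem 1.

- Selecting the lexicographically largest member of $\operatorname{co}P$, whatever the sample, is consistent and robust.
- Selecting a fixed full-support member of $P$ when there is one, and using maximum likelihood otherwise, is compatible and robust.
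- Minimizing Hellinger distance, with ties broken by the Euclidean norm, is consistent. It is also compatible, because $\sqrt{q(x)p(x)}$ has infinite slope at $p(x)=0$ when $q(x)>0$.

Each rule differs from maximum likelihood. In particular, minimum Hellinger estimation is not robust in the present sense when $|X|\ge4$, although it is known for its resistance to contamination (Beran, 1977).

The theorem also bears on bounded rationality. Samuelson and Steiner show that robustness survives certain frictions in evaluating likelihoods. Suppose such a friction defines a compatible and robust estimator on all problems, with $|X|\ge4$. If it changes the fit of even one full-support sample, it must violate consistency. The analyst's fit must then sometimes depend on mixtures she rejects, or on which list of types generates the available mixtures.

### 3.3 Smooth Criteria

Least squares can assign probability zero to an observed outcome, so Theorem 1 does not cover it. We now drop compatibility and impose smoothness instead. Let $V=\{w\in\mathbb R^X:\sum_xw(x)=0\}$.

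**Definition 3.** *A* smooth criterion *is a lower semicontinuous function $D:\Delta\times\Delta\to[0,\infty]$ such that:*

*(i) $D(q,p)=0$ if and only if $q=p$;*

*(ii) for each full-support $p$, $D$ is twice continuously differentiable near $(p,p)$, and its Hessian $\Gamma_p$ in the second argument at $(p,p)$ is positive definite on $V$.*

The criterion need not be convex, additive across outcomes, or symmetric in them.

**Theorem 3** (Efficiency)**.** *Let $|X|\ge4$. Suppose $\varphi$ is robust and, in every problem, minimizes a smooth criterion $D(q,\cdot)$ over $\operatorname{co}P$. Then for each full-support $p$ there is $c(p)>0$ such that*

$$\Gamma_p(w,w')=c(p)\sum_x\frac{w(x)w'(x)}{p(x)}\qquad\text{for all }w,w'\in V.$$

*Consequently, if a full-support $p$ lies in the relative interior of $\operatorname{co}P$, then $\varphi(q,P)$ differs from the maximum likelihood fit by $o(\|q-p\|)$ as $q\to p$.*

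The proof is in Appendix B.4. With $N$ independent draws from such a $p$, the two fits differ by $o(N^{-1/2})$ in probability. A robust estimator in this class therefore shares the asymptotic efficiency of maximum likelihood.

Since Fisher information varies with $p$ by more than a scalar, Theorem 3 excludes every quadratic distance with a fixed positive definite weighting matrix. Theorem 1 excludes compatible and consistent estimators, such as minimum Hellinger distance, that agree with maximum likelihood only to first order.

## 4 Literature

The closest paper is Samuelson and Steiner (2025). We take from them the setting, the notion of robustness, and the result that the empirical Bayes procedure (Robbins, 1956) based on maximum likelihood is robust. We reverse their implication.

Several axiomatizations lead to likelihood or relative entropy. Shore and Johnson (1980), Csiszár (1991), and Trésor, van de Laar, and de Vries (2026) characterize divergence minimization using locality or invariance requirements. Gilboa and Schmeidler (2003) derive likelihood rankings from an axiom on combining databases, with likelihoods that are inferred from the rankings rather than given.

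Whitmeyer (2026) characterizes likelihood maximization over given models, as part of an axiomatization of Berk–Nash equilibrium. He uses menu consistency, selection of a correct model, a closed graph, and invariance to appending observations on which the models agree. Our axioms are not nested with his. We work on one fixed outcome set, assume no invariance or continuity, and derive the selection of a correct model. In exchange, we use the mixture structure.

Maximizing $\ell_q$ over a convex set is the weighted Nash bargaining solution with weights $q$ (Kalai, 1977). We borrow Nash's (1950) device of solving the problem on a half-space and then shrinking the feasible set. Robustness takes the place of the Pareto and scale-invariance axioms. Guerdjikova and Nehring (2014) and Brandl et al. (2022) study related decomposition properties of the Nash product. Our comparison of pairs of types resembles consistency arguments in rationing (Young, 1987).

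In rational inattention, the counterpart of robustness is local invariance of posteriors. Caplin, Dean, and Leahy (2022) show that it holds for a large class of information costs, and they use a further invariance axiom to isolate entropy. Here it is consistency across descriptions of a mixture that narrows the class to a single rule. Finally, Čencov (1982) characterizes Fisher information by invariance under sufficient statistics. Theorem 3 obtains it, up to a scalar at each point, from robustness.

## 5 Summary

We have asked which estimators allow an analyst to keep her types fixed while their shares change. With at least four outcomes, a compatible and consistent analyst can do so only by maximizing likelihood on every full-support sample. She must also classify observations by Bayes' rule, up to the pooling of equivalent outcomes. Among estimators that minimize a smooth criterion, robustness alone implies first-order agreement with maximum likelihood.

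These results concern single-valued estimators, finitely many outcomes, unrestricted menus, and exact robustness to all reweightings. We leave open what happens on restricted classes of menus or under approximate robustness.

## A Proof of Theorem 1

Until the converse in Section A.4, $\varphi$ is compatible, consistent, and robust.

### A.1 Stable Families

Extend $\varphi$ to nonzero nonnegative vectors by $\varphi(cq,P)=c\,\varphi(q,P)$ for $c>0$. When we list unnormalized vectors as a menu, we mean their normalizations.

A finite family of pairs $(v_z,u_z)$ of nonzero nonnegative vectors is *stable for $P$* if each $v_z$ is proportional to a member of $P$ and

$$\varphi\Big(\sum_z\mu_zu_z,\;P\Big)=\sum_z\mu_zv_z\qquad\text{for all nonzero }\mu\ge0.$$

Each subsample $u_z$ then has the same mass as its type $v_z$, and $\operatorname{supp}u_z\subseteq\operatorname{supp}v_z$ by compatibility. Pairs with proportional types can be added together without losing stability.

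A family is *self-stable* if it is stable for the menu of its own types. By consistency, every nonempty subfamily of a stable family is self-stable.

**Lemma 1.** *(a) If $\operatorname{supp}q=\operatorname{supp}P$, then $q$ is a positive combination of the subsamples of a family that is stable for $P$ and has distinct types. (b) If $q\in\operatorname{co}P$, then $\varphi(q,P)=q$.*

*Proof.* (a) For every $x\notin\operatorname{supp}q$, add $\delta_x$ to both the sample and the menu. Robustness gives a stable family for the enlarged problem. The subsamples of types in $P$ are supported within $\operatorname{supp}q$, and the others outside it. The former therefore account for exactly $q$. They are stable for $P$ by consistency.

(b) Apply (a) to a full-support sample and the menu $\{\delta_x:x\in X\}$. Every pair $(\delta_x,\delta_x)$ must appear. Hence every sample is its own fit on this menu, and consistency gives the claim. ■

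Let $Y\subseteq X$ and let $f\in\mathbb R^Y$ take both signs. Put $A=\{f>0\}$, $B=\{f<0\}$, and $m_x=1/|f(x)|$ on $A\cup B$. For an *edge* $e=ab\in A\times B$, define

$$v_e=m_a\delta_a+m_b\delta_b,\qquad d_e=\delta_a-\delta_b=fv_e,\qquad u_e(\sigma)=v_e+\sigma d_e.$$

Every subsample of type $v_e$ has the form $u_e(\sigma)$, and we call $\sigma$ its *shift*. Let $P_f$ consist of all the $v_e$ and all the $\delta_x$ with $f(x)\le0$. Then $\operatorname{co}P_f=\{p\in\Delta(Y):f\cdot p\le0\}$.

**Lemma 2.** *Let $\operatorname{supp}q=Y$ and $f\cdot q>0$. The family that Lemma 1(a) gives for $(q,P_f)$ consists of pairs $(v_{ab},u_{ab}(\sigma_{ab}))$ with $0\le\sigma_{ab}\le m_b$ and pairs $(\delta_x,\delta_x)$ with $f(x)=0$. If all its shifts equal $s$, then the fit $p$ satisfies $q=(1+sf)p$ and is the maximum likelihood fit.*

*Proof.* Suppose $\delta_b$ appears for some $b\in B$. By stability, the fit of $q+c\delta_b$ is $p+c\delta_b$. For large $c$, this sample is its own fit by Lemma 1(b). Then $q=p$, contradicting $f\cdot q>0$.

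If $\sigma_e<0$, then $f\cdot u_e(\sigma_e)<0$, so $u_e(\sigma_e)$ is its own fit. But its fit is $v_e$. The upper bound on shifts follows from nonnegativity.

Finally, $u_e(s)=(1+sf)v_e$. Equal shifts thus give $q=(1+sf)p$ with $s\ge0$, which implies (1). ■

For distinct edges $e,e'$ that share an outcome, let $R_{ee'}$ be the set of shifts $(\sigma,\tau)$ for which $(v_e,u_e(\sigma))$ and $(v_{e'},u_{e'}(\tau))$ form a self-stable family. This set depends only on the three outcomes involved and the values of $f$ on them. Say that $(\sigma,\tau)$ and $(\sigma',\tau')$ *cross* if $(\sigma-\sigma')(\tau-\tau')<0$.

**Lemma 3.** *No two points in the closure of $R_{ee'}$ cross.*

*Proof.* Crossing is an open condition, so consider two crossing points of $R_{ee'}$ itself. As the shifts increase, the normalized subsamples move along two sides of a triangle, either both toward the common vertex or both away from it. The two segments joining the respective subsamples therefore meet:

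$$\mu u_e(\sigma)+\nu u_{e'}(\tau)=\mu'u_e(\sigma')+\nu'u_{e'}(\tau')\ne0$$

for some nonnegative weights. The two fits agree, so $\mu=\mu'$ and $\nu=\nu'$. Then $\mu(\sigma-\sigma')d_e+\nu(\tau-\tau')d_{e'}=0$, which forces $\mu=\nu=0$, a contradiction. ■

### A.2 Four Outcomes

In this section $A=\{a,a'\}$, $B=\{b,b'\}$, and $Y=A\cup B$. Number the edges

$$1=ab,\qquad2=a'b,\qquad3=a'b',\qquad4=ab'.$$

Exchanging $a$ with $a'$, or $b$ with $b'$, permutes the edges transitively. Any three of the $v_e$ are linearly independent, as are any three of the $d_e$. Moreover,

$$u_1(s)+u_3(s)=u_2(s)+u_4(s)\qquad\text{for every }s, \tag{2}$$

and in particular $v_1+v_3=v_2+v_4$.

A *square family* is a family $(v_e,u_e(\sigma_e))_{e\in E}$ with nonnegative shifts that is stable for $P_f$ and whose subsamples jointly have support $Y$. Its edge set $E$ contains a pair of opposite edges, $\{1,3\}$ or $\{2,4\}$.

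**Lemma 4.** *Let $|E'|\le3$ and $\mu_e>0$ for $e\in E'$. If $\sum_{E'}\mu_eu_e(\sigma_e)$ has support $Y$ and its fit on $P_f$ is $\sum_{E'}\mu_ev_e$, then $(v_e,u_e(\sigma_e))_{e\in E'}$ is self-stable.*

*Proof.* By consistency, the fit is the same on the menu $\{v_e:e\in E'\}$. Apply Lemma 1(a) to this menu. Independence of the $v_e$ identifies the weights as $\mu_e$, and independence of the $d_e$ identifies the shifts as $\sigma_e$. ■

**Lemma 5.** *Every square family has the following properties.*

*(a) Opposite edges have equal shifts.*

*(b) If $|E|=4$, all shifts are equal.*

*(c) If $E=\{1,2,3\}$ with shifts $(s,\tau,s)$, then $(s,\tau')\in R_{12}$ and $(\tau',s)\in R_{23}$ for all $\tau'$ strictly between $s$ and $\tau$.*

*(d) If $|E|\ge3$ and two opposite edges have shift $s$, then $(s,s)$ is in the closure of each of $R_{12},R_{23},R_{34},R_{14}$.*

*Proof.* (a) Suppose $1,3\in E$. The sample $\sum_Eu_e(\sigma_e)$ has support $Y$ and fit $\sum_Ev_e$. By (2), this fit is a positive combination of $v_2$ and $v_4$, so it is also the fit on $\{v_2,v_4\}$. These two types have disjoint supports. By Lemma 1(a), sample and fit therefore give the same mass to $\{a',b\}$. The difference between the two masses is $\sigma_3-\sigma_1$.

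(b) Otherwise, by (a) and relabeling, the shifts are $(s,\tau,s,\tau)$ with $\tau<s$. By (2),

$$\mu_1u_1(s)+2u_2(\tau)+\mu_3u_3(s)+u_4(\tau)=(\mu_1+1)u_1(s')+u_2(\tau)+(\mu_3+1)u_3(s''),$$

where $s'$ and $s''$ range independently over $(\tau,s)$ as $\mu_1,\mu_3>0$ vary. Fix $\tau<s'<s''<s$. By Lemma 4, the shifts $(s',\tau,s'')$ and $(s'',\tau,s')$ both give self-stable families on $\{1,2,3\}$.

Now $u_1(s')$ is a positive combination of $u_1(s'')$ and $\delta_b$. Likewise, $u_3(s'')$ is a positive combination of $u_3(s')$ and $\delta_{a'}$, and $u_2(\tau)$ is a positive combination of $\delta_b$ and $\delta_{a'}$. Hence some positive combination of $u_1(s')$ and $u_3(s'')$ is also a positive combination of $u_1(s'')$, $u_2(\tau)$, and $u_3(s')$. Its fit on $\{v_1,v_2,v_3\}$ gives $v_2$ zero weight by the first family and positive weight by the second, a contradiction.

(c) For $\mu>0$ and $\tau'=(\mu\tau+s)/(\mu+1)$,

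$$2u_1(s)+\mu u_2(\tau)+u_3(s)=u_1(s)+(\mu+1)u_2(\tau')+u_4(s).$$

Lemma 4 gives $(s,\tau')\in R_{12}$ and $(s,s)\in R_{14}$. Doubling $u_3$ instead of $u_1$ gives $(\tau',s)\in R_{23}$ and $(s,s)\in R_{34}$.

(d) For three edges, relabel and let $\mu\to0$ in the preceding computation, which is also valid when $\tau=s$. For four edges, use (b). ■

What remains is a three-edge family whose middle shift differs from the other two. We show that it would leave certain samples without any stable family.

**Lemma 6.** *If $m_b=m_{b'}=m$, every square family has equal shifts.*

*Proof.* Otherwise, after relabeling, some square family on $\{1,2,3\}$ has shifts $(s,\tau,s)$ with $\tau\ne s$. Only edge 3 covers $b'$, so $s<m$. Let $J\subseteq(0,m)$ be the open interval between $s$ and $\tau$.

For $s'\in J$, the point $(s',s')$ crosses $(s,\tau')$ whenever $\tau'$ lies strictly between $s'$ and $\tau$. Lemmas 3 and 5(c,d) therefore imply:

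$$\text{no square family with at least three edges has opposite edges with shift in }J. \tag{3}$$

Choose distinct $s_1,s_3\in J$ close to $s$ and let

$$q=u_1(s_1)+2u_3(s_3).$$

This sample has support $Y$, and $f\cdot q>0$. By Lemma 2 it is represented by a square family, with edge set $E$ and weights $\mu_e>0$. We exclude every possible $E$.

*Case 1: $1,3\in E$.* Let $s'$ be their common shift. Compare $q(b)/q(a)$ with the same ratio for $u_1(s')$, and $q(b')/q(a')$ with the same ratio for $u_3(s')$. Both ratios decrease strictly in the shift.

If $E=\{1,3\}$, we get $s_1=s'=s_3$, which is false. Edge 2 adds mass only to $b$ and $a'$, so $E=\{1,2,3\}$ gives $s_1\le s'\le s_3$. Similarly, $E=\{1,3,4\}$ gives $s_3\le s'\le s_1$. If $|E|=4$, all shifts equal $s'$, so (2) eliminates edge 2 or edge 4 from the expression for $q$, and the same comparisons apply. Thus $s'\in J$, contradicting (3).

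In the remaining cases, $E$ contains 2 and 4, with a common shift $s'$, and at most one of 1 and 3. One of $a,a'$ is then covered only by edge 2 or only by edge 4. Hence

$$\mu_2+\mu_4\ge\min_{x\in A}\frac{m_x}{m_x+m}>0. \tag{4}$$

Define the linear functional

$$L(y)=\frac{y(a)}{m_a+s}+\frac{y(a')}{m_{a'}+s}-\frac{y(b)+y(b')}{m-s}.$$

Then $L(u_e(\sigma))=k_e(\sigma-s)$ for constants $k_e>0$. So $L(q)$ has the sign of $\tau-s$ and tends to zero as $s_1,s_3\to s$.

*Case 2: $E=\{2,4\}$.* Here $L(q)=(\mu_2k_2+\mu_4k_4)(s'-s)$, so $s'$ is close to $s$ by (4). The coordinates $a$ and $b'$ give

$$\mu_4=\frac{m_a+s_1}{m_a+s'}\qquad\text{and}\qquad\mu_4=\frac{2(m-s_3)}{m-s'}.$$

The first expression is close to 1 and the second is close to 2, a contradiction.

*Case 3: $E=\{1,2,4\}$ or $E=\{2,3,4\}$.* Let $\rho$ be the shift of the odd-numbered edge. Then $(\rho,s')\in R_{12}$ or $(s',\rho)\in R_{23}$, respectively. By (3), $s'\notin J$. Assume $\tau>s$; the argument for $\tau<s$ reverses all the inequalities below.

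If $s'\le s$, Lemmas 3 and 5(c) give $\rho\le s$. Then $L(q)\le0$, a contradiction. If $s'\ge\tau$, they give $\rho\ge s$. Then $L(q)\ge(\mu_2k_2+\mu_4k_4)(\tau-s)$, which is impossible by (4) once $s_1,s_3$ are close enough to $s$. ■

### A.3 Overlapping Types

**Lemma 7.** *Let $|X|\ge4$ and $(\sigma,\tau)\in R_{ee'}$ with $\sigma,\tau\ge0$.*

*(a) If $e=ab$ and $e'=a'b$, then $\sigma=\tau$.*

*(b) If $e=ab$, $e'=ab'$, $\sigma<m_b$, and $\tau<m_{b'}$, then $\sigma=\tau$.*

*Proof.* First consider any four-outcome $f$ as in Section A.2 for which every square family has equal shifts. Let $0<s<\min(m_b,m_{b'})$, $p=2v_1+v_2+v_3$, and $q=(1+sf)p$. By (1), $p$ is the maximum likelihood fit of $q$ on $P_f$. By Lemma 2, the family representing $q$ thus has fit $p$ and common shift $s$. It has at least three edges, because $p$ is not a combination of two opposite types. Lemma 5(d) yields:

$$(s,s)\text{ lies in the closures of }R_{12}\text{ and }R_{14}\text{ whenever }0<s<\min(m_b,m_{b'}). \tag{5}$$

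(a) Keep the values of $f$ on $a,a',b$. Pick a fourth outcome $b'$ and assign it the value $f(b)$. This does not affect $R_{ee'}=R_{12}$. By Lemma 6, (5) holds. If $\sigma\ne\tau$, then $(\sigma,\tau)$ crosses $(s,s)$ for any $s$ strictly between them, contradicting Lemma 3.

(b) Any three edges of a square include two that share an outcome in $B$. By part (a) and Lemma 5(a), every square family therefore has equal shifts, even when $m_b\ne m_{b'}$. Keep the values of $f$ on $a,b,b'$, and give a fourth outcome $a'$ any positive value. Then (5) holds for $R_{ee'}=R_{14}$. If $\sigma\ne\tau$, the smaller of the two is below $\min(m_b,m_{b'})$. Taking $s$ slightly above it again contradicts Lemma 3. ■

### A.4 Completing the Proof

Let $q$ have full support and let $p^*$ maximize likelihood on $\operatorname{co}P$. If $p^*=q$, use Lemma 1(b). Otherwise set $f=q/p^*-1$ on $Y=X$. Then $f$ takes both signs, $f\cdot p^*=0$, and $f\cdot q=\sum_xf(x)^2p^*(x)>0$. By (1), $\operatorname{co}P\subseteq\operatorname{co}P_f$, and $p^*$ also maximizes likelihood on $\operatorname{co}P_f$.

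Take the family of Lemma 2 for $(q,P_f)$ and compare any two of its edges.

- Edges sharing an outcome $b\in B$ have equal shifts by Lemma 7(a). Since $q(b)>0$, every shift thus satisfies $\sigma_{ab}<m_b$.
- Edges sharing an outcome in $A$ then have equal shifts by Lemma 7(b).
- Two disjoint edges span four outcomes, all covered by their subsamples. By consistency, they form a square family for the restriction of $f$ to these outcomes. They have equal shifts by Lemma 5(a).

All shifts are equal, so $\varphi(q,P_f)=p^*$ by Lemma 2. Consistency gives $\varphi(q,P)=p^*$. (If $|X|=2$, there is only one edge, and the same conclusion is immediate.)

For the converse, compatibility and consistency are clear. Let $q$ have full support, write its fit as $p=\sum_z\lambda_zp_z$ with positive shares, and put $t=q/p$. Condition (1) holds with equality at each $p_z$, so $q_z=tp_z$ is a distribution, and $q=\sum_z\lambda_zq_z$. For any $r$, the sample $\sum_zr_zq_z=t\sum_zr_zp_z$ and the mixture $\sum_zr_zp_z$ satisfy (1) and have the same support. That mixture is therefore the unique maximizer. ■

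## B Remaining Proofs

### B.1 Proof of Theorem 2

For $r\in\mathbb R^Z$, write $q_r=\sum_zr_zq_z$ and $p_r=\sum_zr_zp_z$. When $r$ is strictly positive, $q_r$ has full support, so $p_r$ is its maximum likelihood fit by Theorem 1. Condition (1) then holds with equality at each $p_z$. For $x$ in a class $C$, we have $p_z(x)/p_r(x)=p_z(C)/p_r(C)$. Hence

$$\sum_Cp_z(C)\,\frac{q_r(C)}{p_r(C)}=1\qquad\text{for all }z\text{ and all strictly positive }r.$$

Clearing denominators gives a polynomial identity on $\mathbb R^Z$.

The linear forms $r\mapsto p_r(C)$ are nonzero and pairwise nonproportional, because distinct classes have distinct posteriors. Fix $C$ and choose $z$ with $p_z(C)>0$. On the hyperplane $p_r(C)=0$, the identity becomes

$$q_r(C)\prod_{C'\ne C}p_r(C')=0.$$

No factor $p_r(C')$ vanishes identically on this hyperplane, so $q_r(C)$ does. Thus $q_r(C)=t_C\,p_r(C)$ for all $r$ and some constant $t_C$. Setting $r=\lambda$ gives $t_C=q(C)/p(C)$, and so $\lambda_zq_z(C)/q(C)=\lambda_zp_z(C)/p(C)$ for every $z$. ■

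### B.2 Proof of Corollary 1

If $p=q$, use the menu $\{p,p'\}$. Otherwise, note that along each ray from $q$, the function $\ell_q$ falls to $-\infty$ with strictly negative derivative away from $q$. The direction from $q$ and the value of $\ell_q$ are thus smooth coordinates for the full-support distributions other than $q$. The sphere of directions is connected, so there is a smooth path from $p$ to $p'$ along which $\ell_q$ falls at a constant rate.

A fine enough subdivision $p=p^0,\dots,p^k=p'$ of this path satisfies $\nabla\ell_q(p^i)\cdot(p^{i+1}-p^i)<0$. By Theorem 1, $p^i$ is the fit on $\{p^i,p^{i+1}\}$. Hence $p^i\succ_qp^{i+1}$, and transitivity completes the proof. ■

### B.3 Proof of Proposition 1

Let $X=\{1,2,3\}$. For samples without full support, use maximum likelihood with the tie-breaking of Theorem 1.

For full-support $q$ and $p$, write $t=q/p$ and define a vector $g=g(q,p)$ as follows. If $t_2,t_3\le1$, let

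$$g_x=\frac{2(t_x^2-1)}{(1+t_2)(1+t_3)}\quad\text{for }x=2,3,$$

and determine $g_1$ by $g\cdot p=0$. Otherwise let $g=t-1$. The formulas agree when $\max(t_2,t_3)=1$, so $g$ is continuous. For a full-support sample, let $\varphi(q,P)$ be the full-support $p\in\operatorname{co}P$ satisfying

$$g(q,p)\cdot p'\le0\qquad\text{for all }p'\in P. \tag{6}$$

*Existence.* Fix a full-support $p^\circ\in\operatorname{co}P$ and let $K_\varepsilon=(1-\varepsilon)\operatorname{co}P+\varepsilon p^\circ$. For any continuous vector field $g$ on a compact convex set, some $p$ in the set satisfies $g(p)\cdot(p'-p)\le0$ for all $p'$ in the set (Hartman and Stampacchia, 1966). Apply this to $K_\varepsilon$.

Every coordinate of $g$ is at least $-2$, and $g_x\ge t_x-1$ whenever $t_x>1$. So $g\cdot p^\circ\le0$ implies $t_x\le1+2/p^\circ(x)$. The solutions therefore stay away from the boundary of $\Delta$, and any limit point as $\varepsilon\to0$ solves (6).

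*Uniqueness.* Suppose $p\ne p'$ both solve (6). Put $w=p'-p$ and $h(\theta)=g(q,p+\theta w)\cdot w$, so that $h(0)\le0\le h(1)$. For $x=2,3$, let $\alpha_x=w(x)p(1)-p(x)w(1)$. These numbers do not change when $p$ moves along the line, and $h$ has the sign of $g_2\alpha_2+g_3\alpha_3$.

If $\alpha_2\alpha_3\ge0$, this is also the sign of $(t-1)\cdot w$, the derivative of $\ell_q$ along the line, which is strictly decreasing.

Otherwise, say $\alpha_2>0>\alpha_3$. Then $t_2$ strictly falls and $t_3$ strictly rises with $\theta$. Let $\psi(y)=y^2-1$ for $y\le1$ and $\psi(y)=y-1$ for $y\ge1$. Now $h$ has the sign of $\psi(t_2)\alpha_2+\psi(t_3)\alpha_3$, which is again strictly decreasing.

Both cases contradict $h(0)\le0\le h(1)$. The estimator is thus well defined, and it is clearly compatible and consistent.

*Robustness.* Write the fit as $p=\sum_z\lambda_zp_z$ with positive shares, so that $g\cdot p_z=0$. If $\max(t_2,t_3)\ge1$, then $g=t-1$, and the subsamples $tp_z$ work as in Section A.4.

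If $t_2,t_3<1$, use the subsamples $Tp_z$, where

$$Tp'=\big(1-t_2p'(2)-t_3p'(3),\ t_2p'(2),\ t_3p'(3)\big).$$

The map $T$ is affine and $Tp=q$. Let $p'$ be any mixture of the $p_z$. If it has full support, then $g(Tp',p')=g$, so $p'$ is the fit of $Tp'$.

Otherwise, since $g_1>0>g_2,g_3$, its support is $\{1,2\}$ or $\{1,3\}$; say the former. With $s=(1+t_3)/2$, we have $Tp'/p'=1+sg$ on $\{1,2\}$, and

$$1+sg_3=1-\frac{1-t_3^2}{1+t_2}\ge0.$$

Hence (6) implies (1) for the sample $Tp'$, and $p'$ is again its fit.

*Departure from maximum likelihood.* Choose $q,p$ with $t_2\ne t_3$, both below 1, and take the menu $\{p'\in\Delta:g(q,p)\cdot p'=0\}$. The fit is $p$. It does not maximize likelihood, because $t-1$ is not proportional to $g$. ■

### B.4 Proof of Theorem 3

The derivative of $D$ in its second argument vanishes on the diagonal. Near any full-support diagonal point we therefore have, locally uniformly,

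$$\partial_2D(q,p)\,w=-\Gamma_p(q-p,w)+o(\|q-p\|)\,\|w\|. \tag{7}$$

Fix $f\in\mathbb R^X$ with no zero coordinate and at least two coordinates of each sign. Let $H=\{p\in\Delta:f\cdot p=0\}$ and $V_f=\{w\in V:f\cdot w=0\}$. The vertices of $H$ are the normalized $v_e$ of Section A.1. In this proof, a *simplex* means a simplex in $H$ of the same dimension as $H$.

For full-support $p\in H$, define $n(p)\in V$ by $\Gamma_p(n(p),w)=f\cdot w$ for all $w\in V$. This vector is continuous in $p$, spans the $\Gamma_p$-orthogonal complement of $V_f$, and satisfies $f\cdot n(p)>0$.

*Step 1: Linearizing the representations.* We claim that for each simplex $S$ there are nonzero linear maps $M_S^\pm:\operatorname{span}H\to V$ such that:

(i) $M_S^\pm p'\in\mathbb R\,n(p')$ for all $p'$ in the relative interior of $S$;

(ii) for each vertex $v$ of $S$, $M_S^\pm v$ is nonnegative outside $\operatorname{supp}v$;

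(iii) $\pm f\cdot M_S^\pm p\ge0$ at the barycenter $p$ of $S$.

We construct $M_S^+$; replacing $f$ by $-f$ gives $M_S^-$. Let $P$ consist of the vertices of $S$ and one $\delta_b$ with $f(b)<0$. Take samples $q^k\to p$ with $f\cdot q^k>0$. Their fits $p^k$ satisfy $D(q^k,p^k)\le D(q^k,p)\to0$, so $p^k\to p$ by lower semicontinuity. For large $k$, a fit interior to $\operatorname{co}P$ would equal $q^k$ by (7), which is impossible. Hence $p^k$ lies in the relative interior of the facet $S$.

After repeated types are pooled, a robust representation of $(q^k,P)$ uses exactly the vertices of $S$. These form a basis of $\operatorname{span}H$. Let $N_k$ be the linear map that sends each vertex to its subsample minus the vertex. Then

$$\varphi(p'+N_kp',P)=p'\ \text{ for all }p'\in S,\qquad N_kp^k=q^k-p^k. \tag{8}$$

The maps $N_k$ are bounded and nonzero. We show that they tend to zero. Any limit point $N$ has $Np=0$. For $w\in V_f$ and small $\theta>0$, take the first-order condition along $V_f$ at $p'=p+\theta w$ in (8). Let $k\to\infty$ along the subsequence, and then let $\theta\to0$. By (7), $Nw\in\mathbb R\,n(p)$.

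If $Nw\ne0$, choose the sign of $w$ so that $f\cdot Nw<0$. For small $\theta$, the point $p'+Np'=p+\theta(w+Nw)$ is interior to $\operatorname{co}P$. So is $p'+N_kp'$ for some large $k$. This sample is then its own fit, contradicting (8). Thus $N=0$.

Let $M_S^+$ be a limit point of $N_k/\|N_k\|$. Property (i) follows from (7) and (8), property (ii) from nonnegativity of the subsamples, and property (iii) from $f\cdot N_kp^k>0$.

*Step 2: Excluding rank one.* Assume that $n(p^\circ)$ has at least two negative coordinates for some full-support $p^\circ\in H$. Any two simplices are linked by a finite chain of simplices whose relative interiors overlap.

Suppose one of the maps has rank one. By (i) and continuity, $n$ has a constant direction on its simplex. Both maps of any overlapping simplex then have that direction as their range. Following chains, every map has range $\mathbb R\,n(p^\circ)$.

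Thus $M_S^+=c_S(\cdot)\,n(p^\circ)$ for a nonzero linear form $c_S$. By (iii), $c_S$ is positive at some vertex $v$ of $S$. By (ii), $\operatorname{supp}v$ contains every negative coordinate of $n(p^\circ)$. At most one vertex of $H$ has this property. By (2), the other vertices still span $\operatorname{span}H$, so we can form $S$ from them, a contradiction.

*Step 3: Identifying the direction.* All the maps thus have rank at least two. Take two of them, $M$ and $M'$, whose simplices overlap or coincide. By (i), $My$ and $M'y$ are linearly dependent on an open set of $y$, and hence for all $y$. This makes the maps proportional: when $My$ and $My'$ are independent, evaluating at $y+y'$ shows that the proportionality factors at $y$ and $y'$ agree. So all the maps are nonzero multiples of one map $M$.

Moreover, $Mp\ne0$ for every full-support $p\in H$. Otherwise, applying (i) at $p+\theta w$ and letting $\theta\to0$ would show that $M$ has rank one. Hence $f\cdot Mp\ne0$, and by (iii), $M_S^+$ and $M_S^-$ are multiples of $M$ with opposite signs.

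By (ii), $Mv_e$ therefore vanishes outside the edge $e$, so $Mv_e=\sigma_ed_e$ for some $\sigma_e$. Any two edges lie in a common square. Applying $M$ to $v_1+v_3=v_2+v_4$ and using the independence of any three $d_e$ shows that all $\sigma_e$ are equal. Since $d_e=fv_e$, the map $M$ is a multiple of $p\mapsto fp$. We conclude that $n(p^\circ)$ is proportional to $fp^\circ$.

*Step 4: Fisher information.* Fix a full-support $p$ and define an invertible linear map $\Phi:V\to V$ by

$$\Gamma_p(\Phi w,w')=\sum_x\frac{w(x)w'(x)}{p(x)}.$$

For $f=w/p$ we have $p\in H$, $fp=w$, and $n(p)=\Phi w$. By Step 3, $w$ is an eigenvector of $\Phi$ whenever it has no zero coordinate, it has at least two coordinates of each sign, and $\Phi w$ has at least two negative coordinates.

These conditions define an open set. It is nonempty: take $w$ satisfying the first two conditions with $\Phi w$ having no zero coordinate, and replace $w$ by $-w$ if necessary. A linear map with an open set of eigenvectors is scalar. This proves the formula for $\Gamma_p$.

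Finally, let $p$ be relatively interior to $\operatorname{co}P$ and let $q\to p$. The fit tends to $p$, and its first-order condition together with (7) gives

$$\varphi(q,P)=p+\Pi(q-p)+o(\|q-p\|),$$

where $\Pi$ is the $\Gamma_p$-orthogonal projection onto $\operatorname{span}(P-p)$. Kullback–Leibler divergence is a smooth criterion with a proportional Hessian, so maximum likelihood has the same expansion. ■
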